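# Admissible formulas for a truncated binomial parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binomial parameter known to lie in $[1-P,P]$, with $\frac12<P<1$, is estimated under squared error loss by $f(X/n)$, where $f$ is continuous and does not depend on $n$. If this estimator is admissible at the sample sizes $N,2N,4N,\dots$, then $f$ is real analytic. If it is admissible at all large sample sizes, then $0\le f'\le C(2P-1)^2$, with $C$ uniform for $P$ bounded away from 1. The exponent 2 is best possible. We also determine, for every $n$ and $P$, which increasing symmetric hyperbolic tangent rules are admissible. For each $N$, one such formula is admissible exactly when $N$ divides $n$.

## List of symbols

| Symbol | Meaning |
|---|---|
| $\Theta_0$ | truncated parameter space $[1-P,P]$ |
| $\varphi$ | $(2P-1)^2$ |
| $\varepsilon$ | $\ln[P/(1-P)]$ |
| $f$ | formula: a continuous real function on $[0,1]$ |
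| $g$ | $\ln[f/(1-f)]$ |
| $\mathcal N(f)$ | set of sample sizes at which $f(X/n)$ is admissible |
| $M$ | Laplace transform of a measure on $[-\varepsilon,\varepsilon]$ |

## 1. Introduction

Let $X$ have the binomial distribution $B(n;\theta)$, with $\theta\in\Theta_0=[1-P,P]$ and $\frac12<P<1$, and let the loss be squared error. This is the estimation problem in Warner's randomized response design [12]. There $\theta=1-P+(2P-1)\pi$, where $\pi$ is the sensitive proportion, and values of $P$ near $\frac12$ give strong privacy.

The report [7] studies this problem, and several of its rules are given by a formula in the sample proportion. One is the maximum likelihood estimator (MLE), which trims $X/n$ to $\Theta_0$ and is shown there to be inadmissible. Others are the tangential rules
$$d_{(a;b)}(x)=\tfrac12+a\tanh\!\big[b(x/n-\tfrac12)\big],$$
which are examined numerically as practical alternatives.

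Without truncation, the single formula $X/n$ is admissible at every sample size. We ask what remains of this under truncation: *which formulas $f(X/n)$ stay admissible when $n$ varies?* The answer depends on the arithmetic of the sample sizes.

1. Every continuous nondecreasing $f:[0,1]\to\Theta_0$, including the MLE, is a uniform limit of formulas $f_N$ that are admissible at all multiples of $N$ (Section 2).
2. A formula admissible at $N,2N,4N,\dots$ is real analytic on $[0,1]$. It is therefore consistent at only finitely many $\theta$ (Section 3).
3. A formula admissible at all large $n$ satisfies $f'\le C\varphi$, where $C$ depends only on an upper bound $\bar P<1$ for $P$. As $P\to\frac12$, its large-sample maximum risk is at least $1-O(\varphi)$ times that of the constant estimate $\frac12$ (Section 4).

The third statement is the main result. Section 5 decides the admissibility of $d_{(a;b)}$ for all $a,b>0$, $n$ and $P$. This shows that the order $\varphi$ is attained, and that no slope bound holds under the hypothesis of the second statement. Section 6 applies the criterion to rules computed in [7]. The best constant $C$ has not been found, and the formulas admissible at all large $n$ are not completely described.

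The earlier results known to me concern either one sample size or one estimator. For fixed $n$, admissible binomial estimators were described by Johnson [6] and, through moments, by Skibinsky and Rukhin [11]. Lemma 2.1 is the standard compact version of that description. For truncated spaces, [7], Moors [8] and Charras and van Eeden [3] exclude rules that come too close to the border, and Perron [9] studies rules dominating the MLE. Sackrowitz and Strawderman [10] and Brown, Chow and Fong [2] exhibit particular binomial estimators that become inadmissible beyond a small sample size. Sections 3 and 4 instead compare the priors belonging to different sample sizes, for an arbitrary formula.

The passage from a zero-free region to an analytic limit is the argument of Yang and Lee [13]. Positivity sets made of integers and a half-line, as in Corollary 5.2, are familiar from Gindikin [5] and FitzGerald and Horn [4]. The polynomials in Section 5 are of Askey–Wilson type [1], but we derive their recurrence directly.

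## 2. Admissible rules and formulas

Since the loss is convex, only nonrandomized rules need be considered.

**Lemma 2.1.** A rule $d$ is admissible if and only if there is a nonzero finite measure $\nu$ on $[-\varepsilon,\varepsilon]$ whose transform $M(z)=\int e^{z\eta}\nu(d\eta)$ satisfies
$$\frac{d(x)}{1-d(x)}=\frac{M(x+1)}{M(x)},\qquad x=0,\dots,n. \tag{2.1}$$

*Proof.* For a prior $\tau$, let $\nu$ be the image of $(1-\theta)^{n+1}\tau(d\theta)$ under $\eta=\ln[\theta/(1-\theta)]$. Every $\nu$ arises in this way up to a factor. Equation (2.1) says that $d$ is the posterior mean, which is the unique Bayes rule and hence admissible.

Conversely, an admissible $d$ takes its values in $\Theta_0$. The difference of Bayes risks $r(\tau,d)-r(\tau,d')$ is continuous, affine in $\tau$ and concave in $d'\in\Theta_0^{n+1}$. Both variables range over compact convex sets. By admissibility its max-min over $d'$ and $\tau$ is 0, so the minimax theorem gives a $\tau$ for which $d$ is Bayes. ∎

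**Definition 2.2.** A *formula* is a continuous function $f:[0,1]\to\mathbb R$. We write $\mathcal N(f)$ for the set of $n$ at which the rule $f(x/n)$ is admissible. The formula is *eventually admissible* if $\mathcal N(f)$ contains all large $n$.

If $\mathcal N(f)$ is infinite, then $f$ has values in $\Theta_0$ and $g=\ln[f/(1-f)]$ has values in $[-\varepsilon,\varepsilon]$.

**Lemma 2.3.** Let $M$ be a transform as in Lemma 2.1 and let $N$ be a positive integer. The formula defined by $e^{g(s)}=M(Ns+1)/M(Ns)$ is admissible at every multiple $kN$.

*Proof.* The function $\tilde M(z)=\prod_{i=0}^{k-1}M((z+i)/k)$ is the transform of a convolution of $k$ measures on $[-\varepsilon/k,\varepsilon/k]$. It satisfies $\tilde M(x+1)/\tilde M(x)=M(x/k+1)/M(x/k)$. ∎

**Lemma 2.4.** Every nondecreasing formula with values in $\Theta_0$ is the uniform limit of formulas $f_N$ such that $\mathcal N(f_N)$ contains all multiples of $N$.

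*Proof.* Constant formulas are Bayes, so assume $g(0)<g(1)$. Extend $g$ continuously to $\mathbb R$ by constants, let $G$ be a primitive, and put $V(\eta)=\max_{0\le s\le1}[s\eta-G(s)]$. Apply Lemma 2.3 to the measure $e^{-NV(\eta)}d\eta$ on $[g(0),g(1)]$.

By Laplace's method and convex duality, $G_N(s)=N^{-1}\ln M(Ns)$ tends to $G(s)$ for every real $s$. The $G_N$ are convex and $G$ is continuously differentiable, so $G_N'\to g$ locally uniformly. The log odds of $f_N(s)$ is the mean of $G_N'$ over $[s,s+1/N]$. ∎

## 3. Doubling the sample size

In Sections 3 and 4 we fix $\bar P<1$, with log odds $\bar\varepsilon$, and assume $P\le\bar P$. All constants depend on $\bar P$ only, and $C$ may change from line to line.

**Theorem 3.1.** If $\mathcal N(f)$ contains $N,2N,4N,\dots$ for some $N$, then $f$ is real analytic on $[0,1]$.

The proof shows that, near any given point, the transform at size $2n$ must be exponentially close to the product used in Lemma 2.3. We start with an estimate from Newton's interpolation series.

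**Lemma 3.2.** Let $\Phi(z)=\int e^{z\eta}\sigma(d\eta)$, where $\sigma$ is a signed measure on $[-E,E]$ with total variation $\|\sigma\|$, and put $q=1-e^{-2E}$. Suppose $|\Phi(j)|\le\omega$ for $j=0,\dots,K$. Then for $q\le y<1$ and all complex $z$,
$$|\Phi(z)|\le\Big(\frac{e^E}{1-y}\Big)^{|z|}y^{-K}\big(\|\sigma\|q^K+2^K\omega\big).$$

*Proof.* Put $w=e^{\eta-E}$, so that $|w-1|\le q$. Then
$$e^{-Ez}\Phi(z)=\int w^z\,d\sigma=\sum_{j\ge0}\binom zj\Delta_j,\qquad \Delta_j=\int(w-1)^j\,d\sigma .$$
Here $\Delta_j$ is the $j$-th difference of the left side at 0. For $j\le K$ this gives $|\Delta_j|\le2^j\omega\le y^j(2/y)^K\omega$. For $j>K$ we have $|\Delta_j|\le\|\sigma\|y^j(q/y)^K$. Finally, $\sum_j|\binom zj|y^j\le(1-y)^{-|z|}$. ∎

Fix $s_0\in[0,1]$. For $n\in\mathcal N(f)$ choose $M_n$ by Lemma 2.1 and put
$$F_n(s)=\frac{M_n(ns)}{M_n(ns_0)}=\int e^{n(s-s_0)\eta}\,\nu_n(d\eta).$$
Here $\nu_n$ is a probability measure on $[-\varepsilon,\varepsilon]$. Thus $|F_n(s)|\le e^{n\varepsilon|s-s_0|}$ for complex $s$, and $F_n(s)\ge e^{-n\varepsilon|s-s_0|}$ for real $s$. Moreover,
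$$F_n(s+\tfrac1n)=e^{g(s)}F_n(s),\qquad s=0,\tfrac1n,\dots,1. \tag{3.1}$$

**Lemma 3.3.** There are constants $\gamma>0$, $C_0\ge1$ and $n_0$ with the following property. If $n\ge n_0$ and $n,2n\in\mathcal N(f)$, then for some $\lambda\ge1/C_0$,
$$\big|F_{2n}(s)-\lambda F_n(s)F_n(s+\tfrac1{2n})\big|\le e^{-2\gamma n}$$
on the complex disc $\varepsilon|s-s_0|\le\gamma$.

*Proof.* Take an integer $x_0\in[0,n]$ nearest to $ns_0$. Put $s(z)=(x_0\pm z)/n$, with the sign chosen so that $s(j)\in[0,1]$ for $0\le j\le\lceil n/2\rceil$. Define
$$H(s)=F_{2n}(s+\tfrac1{2n})F_n(s)-F_{2n}(s)F_n(s+\tfrac1n).$$
Then $H(s(z))$ is the transform of a signed measure on $[-3\varepsilon,3\varepsilon]$ with total variation at most $C$. By (3.1), used at $n$ and at $2n$, it vanishes for $z=0,\dots,\lceil n/2\rceil$. Lemma 3.2, with $q=1-e^{-6\varepsilon}$ and $y=\sqrt q$, gives
$$|H(s(z))|\le C^{|z|+1}q^{n/4}. \tag{3.2}$$

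For real $s$ let $Q(s)=F_{2n}(s)/[F_n(s)F_n(s+\frac1{2n})]$. Then
$$Q(s+\tfrac1{2n})-Q(s)=\frac{H(s)}{F_n(s)F_n(s+\frac1{2n})F_n(s+\frac1n)}. \tag{3.3}$$
Put $\lambda=Q(s(0))$, which lies in $[1/C_0,C_0]$ for a constant $C_0$, and put
$$W(s)=F_{2n}(s)-\lambda F_n(s)F_n(s+\tfrac1{2n}).$$

For $0\le j\le K$, sum (3.3) over the $2j$ steps between $s(0)$ and $s(j)$. All values of $F_n$ involved lie between $C^{-K-1}$ and $C^{K+1}$. Hence (3.2) yields
$$|W(s(j))|\le C_1^{K+1}q^{n/4},\qquad j=0,\dots,K,$$
with $C_1\ge1$ independent of $K$.

Choose $\delta\in(0,\frac18]$ such that $(2C_1)^\delta\le(1-e^{-6\bar\varepsilon})^{-1/8}$, and let $K=\lfloor\delta n\rfloor$. Then $(2C_1)^Kq^{n/4}\le q^{n/8}\le q^K$.

The function $W(s(z))$ is also the transform of a signed measure on $[-3\varepsilon,3\varepsilon]$ with total variation at most $C$. Lemma 3.2, now with $y=1-e^{-12\varepsilon}=q(1+e^{-6\varepsilon})$, gives
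$$|W(s(z))|\le Ce^{15\varepsilon|z|}(1+e^{-6\bar\varepsilon})^{-K}.$$
Define $\gamma$ by $18\gamma=\delta\ln(1+e^{-6\bar\varepsilon})$. On the stated disc $\varepsilon|z|\le\gamma n+\bar\varepsilon$, so $|W|\le Ce^{-3\gamma n}$. This suffices for large $n$. ∎

Call $n\ge n_0$ a *base* if $n,2n,4n,\dots\in\mathcal N(f)$. Let $U_n$ be the open set of complex $s$ such that every $s'$ on the horizontal segment $[s,s+\frac1n]$ satisfies
$$\varepsilon|s'-s_0|<\gamma\qquad\text{and}\qquad|F_n(s')|>2C_0e^{-\gamma n}.$$
After enlarging $n_0$, the set $U_n$ contains the real interval $I=\{s:\varepsilon|s-s_0|\le\gamma/2\}$. Write $g_n=F_n'/(nF_n)$.

**Lemma 3.4.** Let $n$ be a base.

(i) $U_n\subset U_{2n}$.

(ii) Along a closed curve in $U_n$, the winding number of $F_{2n}$ about 0 is twice that of $F_n$.

(iii) On the component of $U_n$ containing $I$, the sequence $g_n,g_{2n},g_{4n},\dots$ converges locally uniformly. Its holomorphic limit equals $g$ on $I\cap[0,1]$.

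*Proof.* If $s\in U_n$ and $s'\in[s,s+\frac1{2n}]$, then $|\lambda F_n(s')F_n(s'+\frac1{2n})|>4C_0e^{-2\gamma n}$. Since $4C_0-1\ge2C_0$, Lemma 3.3 gives (i).

By Rouché's argument, $F_{2n}$ has the same winding number as this product. The two factors have equal winding numbers, because $F_n$ has no zero on any translate of the curve by an amount in $[0,\frac1{2n}]$. This proves (ii).

For $m=2^jn$, part (i) shows that $m^{-1}\ln|F_m|$ is harmonic on $U_n$ with values in $[-\gamma,\gamma]$. Its gradient has modulus $|g_m|$, so the $g_m$ are locally bounded. By (3.1), $g(x/m)$ is the mean of $g_m$ over $[x/m,(x+1)/m]$. Every subsequential limit therefore equals $g$ on $I\cap[0,1]$. Montel's theorem and the identity theorem give (iii). ∎

*Proof of Theorem 3.1.* For large $j$, $2^jN$ is a base. Apply Lemma 3.4(iii) at each $s_0\in[0,1]$. ∎

**Corollary 3.5.** Under the condition of Theorem 3.1, $f(X/n)$ is consistent at only finitely many $\theta\in\Theta_0$.

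*Proof.* Consistency at $\theta$ means $f(\theta)=\theta$. The function $f(s)-s$ is analytic on $[0,1]$ and positive at 0. ∎

In particular, rounding off the corners of the MLE, however smoothly, while keeping it unchanged on an interval of $\Theta_0$, leaves a formula that is inadmissible for infinitely many $n$.

## 4. Eventually admissible formulas

By Lemma 2.4, Theorem 3.1 has no version that is uniform in $f$. This changes when two coprime bases are available.

**Theorem 4.1.** For every $\bar P<1$ there are $c,C>0$ with the following property. If $\frac12<P\le\bar P$ and $f$ is eventually admissible, then $g$ extends holomorphically to $\{s:\operatorname{dist}(s,[0,1])<c/\varepsilon\}$, and $|g|\le8\varepsilon$ there. In particular,
$$0\le f'(s)\le C\varphi,\qquad0\le s\le1 .$$

Zeros are counted with multiplicity below.

**Lemma 4.2.** Let $\Phi(t)=\int e^{t\eta}\mu(d\eta)$, where $\mu$ is a probability measure on $[-n,n]$, and let $Y,R>0$.

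(i) $\Phi$ has at most $6nY$ zeros in the strip $|\operatorname{Im}t|\le Y$.

(ii) For $|t|\le R$, with $\zeta$ running through the zeros of $\Phi$,
$$-\ln|\Phi(t)|\le4nR+\sum_{|\zeta|<2R}\ln\frac{3R}{|t-\zeta|}.$$

*Proof.* (i) On the real line $\psi=\ln\Phi$ is convex and $|\psi'|\le n$. Also $\ln|\Phi(t)|\le\psi(\operatorname{Re}t)$. Jensen's formula at a real point $x$ therefore gives
$$\sum_\zeta\ln^+\frac{2Y}{|\zeta-x|}\le\tfrac12[\psi(x+2Y)+\psi(x-2Y)]-\psi(x).$$
Integrate over $x\in\mathbb R$. The right side gives at most $4nY^2$, and each zero in the strip contributes at least $Y\ln2$ on the left.

(ii) Divide $\Phi$ by the Blaschke product $B$ of its zeros in $|t|<2R$. The harmonic function $2nR-\ln|\Phi/B|$ is nonnegative on that disc and at most $2nR$ at 0. By Harnack's inequality it is at most $6nR$ for $|t|\le R$. There each Blaschke factor has modulus at least $|t-\zeta|/(3R)$. ∎

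*Proof of Theorem 4.1.* Fix $s_0\in[0,1]$, and write $t=\varepsilon(s-s_0)$ and $\Phi_m(t)=F_m(s)$. Lemma 4.2 applies to $\Phi_m$ with $m$ in place of $n$. Put
$$\kappa=\frac1{1+432\bar\varepsilon},\qquad\|t\|=\max\big(|\operatorname{Re}t|,\ |\operatorname{Im}t|/\kappa\big).$$
Let $r>0$ be a constant to be chosen. Take $n$ so large that $n$ and $n+1$ are bases and $2\varepsilon/n\le r$.

*Step 1: a contour in $U_n\cap U_{n+1}$.* We choose among the rectangles $\Gamma_v=\{\|t\|=v\}$ with $r\le v\le2r$. Let $\zeta$ run through the zeros of $\Phi_n\Phi_{n+1}$ in $|t|<8r$. By Lemma 4.2(i) there are at most $144nr$ of them.

Discard every $v$ that lies within $2\varepsilon/n$ of some $\|\zeta\|$. Only zeros with $\|\zeta\|\le3r$ can cause this. They lie in the strip $|\operatorname{Im}t|\le3\kappa r$, so there are at most $54n\kappa r$ of them. The discarded set thus has length at most $216\varepsilon\kappa r\le r/2$.

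For each $\zeta$,
$$\int_r^{2r}\ln^+\frac{24r}{\kappa\,|v-\|\zeta\||}\,dv\le r\Big(1+\ln\frac{48}\kappa\Big).$$
Hence for some remaining $v$ the sum of these integrands over $\zeta$ is at most $Cnr$. Fix this $v$.

If $t\in\Gamma_v+[0,\varepsilon/n]$, then $|t|<4r$ and
$$|t-\zeta|\ge\kappa\|t-\zeta\|\ge\tfrac\kappa2\,\big|v-\|\zeta\|\big|.$$
Lemma 4.2(ii) with $R=4r$ gives $|\Phi_m(t)|\ge e^{-C_2nr}$ for $m=n,n+1$, with $C_2$ independent of $r$.

Now fix $r$ such that $C_2r\le\gamma/2$, $4r\le\gamma/2$ and $12\kappa r<1$. For large $n$, the image $\Gamma$ of $\Gamma_v$ in the $s$-plane lies in $U_n\cap U_{n+1}$ and meets $I$.

*Step 2: counting zeros.* The bases $n$ and $n+1$ each give a limit function in Lemma 3.4(iii). These limits agree on $I\cap[0,1]$. They therefore agree near the connected set $I\cup\Gamma$, and we call the common function $g$.

Let $Z_m$ be the number of zeros of $F_m$ inside $\Gamma$. By the argument principle, $Z_m/m=(2\pi i)^{-1}\oint_\Gamma g_m\,ds$. By Lemma 3.4, this ratio is unchanged when $m$ is repeatedly doubled, starting from either base. Passing to the limit gives
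$$\frac{Z_n}n=\frac1{2\pi i}\oint_\Gamma g\,ds=\frac{Z_{n+1}}{n+1}.$$
So $n$ divides $Z_n$. But $Z_n\le12\kappa rn<n$ by Lemma 4.2(i). Hence $Z_n=0$, and $Z_m=0$ for all $m=2^jn$.

*Step 3: the bounds.* For these $m$, the function $G_m=m^{-1}\ln\Phi_m$ is holomorphic on $|t|<\kappa r$, with $G_m(0)=0$ and $\operatorname{Re}G_m\le\kappa r$. Carathéodory's inequality bounds its $l$-th Taylor coefficient by $2(\kappa r)^{1-l}$. Therefore $|G_m'|\le8$ on $|t|<c$, where $c=\kappa r/2$.

Since $g_m=\varepsilon G_m'$, a subsequential limit extends $g$ to $|s-s_0|<c/\varepsilon$ with $|g|\le8\varepsilon$. The extensions for different $s_0$ agree on overlaps by the identity theorem.

Cauchy's estimate gives $g'(s_0)\le8\varepsilon^2/c$. Also $g'\ge0$, because each $g_m$ is nondecreasing on the real line. Finally, $f'=f(1-f)g'$ and $\varepsilon\le(2P-1)/(1-\bar P)$. ∎

The risk of $f(X/n)$ tends to $[f(\theta)-\theta]^2$ uniformly in $\theta$. Let $R_\infty(P)$ be the infimum of $\max_{\theta\in\Theta_0}[f(\theta)-\theta]^2$ over all eventually admissible formulas.

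**Corollary 4.3.** $R_\infty(P)>0$ for every $P\in(\frac12,1)$. For $P\le\bar P$,
$$\tfrac14\varphi\,(1-C\varphi)\le R_\infty(P)\le\tfrac14\varphi .$$

*Proof.* If $R_\infty(P)=0$, Theorem 4.1 and Montel's theorem give an analytic $f:[0,1]\to\Theta_0$ equal to the identity on $\Theta_0$. This is impossible.

Next, $f(P)-f(1-P)\le C\varphi(2P-1)$. At one endpoint of $\Theta_0$ the error is therefore at least $\frac12(2P-1)(1-C\varphi)$, which gives the lower bound. The constant formula $\frac12$ gives the upper bound. ∎

In Warner's design, all estimates of $\pi$ produced by an eventually admissible formula thus lie in one interval of length at most $C(2P-1)$, however large the sample.

## 5. Tangential rules

Let $a,b>0$. We assume $2a\tanh(b/2)<1$, since otherwise $d_{(a;b)}(n)\ge1$ and the rule is inadmissible. In this section put
$$h=b/n,\qquad m=\lceil n/2\rceil,\qquad\chi=2m-n\in\{0,1\},$$
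$$\operatorname{sh}(l)=\sinh\tfrac{lh}2,\qquad\operatorname{ch}(l)=\cosh\tfrac{lh}2,\qquad w(l)=\operatorname{ch}(l)-2a\operatorname{sh}(l).$$
Then $w(l)>0$ for $l\le n$. For $i=1,\dots,m$ define
$$\beta_i=\frac{\operatorname{sh}(i)\operatorname{ch}(i-\chi)\,[2a\operatorname{ch}(i-1)-\operatorname{sh}(i-1)]\,w(i-1-\chi)}{w(2i-2-\chi)\,w(2i-\chi)}.$$
Define polynomials in $\xi$ by $p_0=1$, $p_1=\xi$ and $p_{i+1}=\xi p_i-\beta_ip_{i-1}$.

**Theorem 5.1.**

(i) If $2a\le\tanh[(m-1)h/2]$, then $d_{(a;b)}$ is admissible if and only if $a\le P-\frac12$ and $2a=\tanh(kh/2)$ for an integer $k$.

(ii) If $2a>\tanh[(m-1)h/2]$, then the zeros of $p_{m+1}$ are real, and $d_{(a;b)}$ is admissible if and only if the largest is at most $\rho=\sinh(\varepsilon/2)$.

*Proof. Step 1: a moment problem.* Define positive numbers $c(t)$ for $t=-\frac{n+1}2,\dots,\frac{n+1}2$ in unit steps, up to a common factor, by
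$$\frac{c(t+\frac12)}{c(t-\frac12)}=\frac{1+2a\tanh ht}{1-2a\tanh ht},\qquad t=-\tfrac n2,\dots,\tfrac n2 .$$
The function $c$ is even. Tilting and symmetrizing the measure in Lemma 2.1 shows that the rule is admissible exactly when $c(t)=\int e^{t\eta}d\mu$ for a symmetric measure $\mu$ on $[-\varepsilon,\varepsilon]$.

Let $\xi=\sinh(\eta/2)$. Multiplying $\mu$ by $\xi$ acts on its transform as the operator $Dc(t)=\frac12[c(t+\frac12)-c(t-\frac12)]$. Let $\Lambda c=c(0)$ for odd $n$, and $\Lambda c=\frac12[c(\frac12)+c(-\frac12)]$ for even $n$. Define a linear functional on polynomials of degree at most $2m+1$ by
$$L(\xi^{2l})=\Lambda D^{2l}c/\Lambda c,\qquad L(\xi^{2l+1})=0,\qquad0\le l\le m .$$
The functions $\cosh t\eta$, for $t$ in the domain of $c$, span the same space as the functions $\xi^{2l}\cosh^{1-\chi}(\eta/2)$ with $l\le m$. So the rule is admissible exactly when $L$ is represented by a probability measure on $[-\rho,\rho]$.

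*Step 2: computation of $L$.* Let $J$ be the tridiagonal matrix indexed by $0,\dots,m$ with zero diagonal, $J_{i-1,i}=1$ and $J_{i,i-1}=\beta_i$. We claim that
$$L(\xi^l)=(J^l)_{00},\qquad l\le2m+1. \tag{5.1}$$
Whenever $2a=\tanh(kh/2)$ with $k$ real, the addition formulas give $\beta_i=A_{i-1}B_i$ and $A_i+B_i=\operatorname{sh}(k)$, where
$$A_i=\frac{\operatorname{sh}(k-i)\operatorname{ch}(k-i+\chi)}{\operatorname{ch}(k-2i+\chi)},\qquad B_i=\frac{\operatorname{sh}(i)\operatorname{ch}(i-\chi)}{\operatorname{ch}(k-2i+\chi)}. \tag{5.2}$$

For fixed $h$, both sides of (5.1) are rational in $a$ and have no poles in the range considered. It therefore suffices to treat integers $k>2m+2$. Put
$$c_j(t)=\prod_l\cosh h(t+l),\qquad s_j(t)=\prod_l\sinh h(t+l),$$
where $l$ runs through the $j$ values $-\frac{j-1}2,\dots,\frac{j-1}2$. We may take $c=c_k$. Let $V_0=c_k$, and let $V_i=(\sinh ht)^\chi s_{i-\chi}c_{k-i}$ for $1\le i\le k$. Then $\Lambda V_i=0$ for $i\ge1$, and $DV_0=A_0V_1$.

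For $1\le i<k$ put $T=(\sinh ht)^\chi s_{i-1-\chi}c_{k-i-1}$, except that $T=c_{k-2}$ when $i=1$. Taking out this common factor gives
$$2V_{i+1}/T=\cosh2ht-\operatorname{ch}(2i-2\chi),\qquad2V_{i-1}/T=\cosh2ht+\operatorname{ch}(2k-2i),$$
$$2DV_i/T=\operatorname{sh}(k)\cosh2ht+\operatorname{sh}(i)\operatorname{ch}(k-i)-\operatorname{ch}(i-2\chi)\operatorname{sh}(k-i).$$
It follows that
$$DV_i=A_iV_{i+1}+B_iV_{i-1}.$$
Indeed, after multiplication by $2/T$ both sides are linear in $\cosh2ht$ with slope $\operatorname{sh}(k)$. At $\cosh2ht=\operatorname{ch}(2i-2\chi)$ both equal $2\operatorname{sh}(i)\operatorname{ch}(i-\chi)\operatorname{ch}(k-\chi)$.

Thus $L(\xi^l)$ is the coefficient of $V_0$ in $D^lV_0$. This is a sum over nearest-neighbour paths of length $l$ from 0 to 0 on the nonnegative integers. Each pair of steps $i-1\to i$ and $i\to i-1$ has weight $A_{i-1}B_i=\beta_i$, and no path rises above $m$. This proves (5.1).

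The polynomial $p_{m+1}$ is the characteristic polynomial of $J$. For $i\le m$, row 0 of $p_i(J)$ is the $i$-th unit vector. Hence
$$L(p_i^2)=\beta_1\cdots\beta_i\quad(i\le m),\qquad L(p_{m+1}q)=0\quad(\deg q\le m).$$

*Step 3: case (i).* Write $2a=\tanh(kh/2)$ with $0<k\le m-1$. Then $\beta_i$ has the sign of $k-i+1$. If $k$ is not an integer, $L(p_i^2)<0$ for $i=\lceil k\rceil+1\le m$, so no measure represents $L$.

If $k$ is an integer, $c_k$ is the transform of a positive measure with atoms at $(k-2j)h$, $j=0,\dots,k$. So $L$ has a representing measure with $k+1$ atoms, the extreme ones being $\pm\sinh(kh/2)$. It is the only one. The polynomial $q$ of degree $k+1\le m$ vanishing at these atoms has $L(q^2)=0$, which fixes the support, and the moments fix the weights. Admissibility is therefore equivalent to $kh\le\varepsilon$, that is, to $2a\le2P-1$.

*Step 4: case (ii).* Now all $\beta_i$ are positive, so $J$ is diagonally similar to a symmetric matrix $\tilde J$. The spectral measure of $\tilde J$ at coordinate 0 represents $L$. It is carried by the zeros of $p_{m+1}$, which are symmetric about 0. This proves sufficiency.

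For necessity, let $z$ be the largest zero and put $q=p_{m+1}/(\xi-z)$. Then $L(\xi q^2)=zL(q^2)$ and $L(q^2)>0$. A representing measure on $[-\rho,\rho]$ forces $z\le\rho$. ∎

**Corollary 5.2.** For real $k>0$, the rule
$$d(x)=\tfrac12+(P-\tfrac12)\tanh\frac{\varepsilon(x-n/2)}k$$
is admissible if and only if $k$ is an integer or $k\ge\lceil n/2\rceil$.

*Proof.* Here $h=\varepsilon/k$, $2a=\tanh(kh/2)$ and $\rho=\operatorname{sh}(k)$. For $k\le m-1$ apply Theorem 5.1(i).

For $k>m-1$, induction using (5.2) gives $p_i(\rho)=A_0\cdots A_{i-1}$. These numbers are the leading principal minors of $\rho-\tilde J$. They are positive for $i\le m$, and for $i=m+1$ the sign is that of $k-m$. So the largest zero is at most $\rho$ exactly when $k\ge m$. ∎

**Example 5.3.** Consider the formulas $f_b(s)=\frac12+(P-\frac12)\tanh[b(s-\frac12)]$, for which $k=n\varepsilon/b$.

If $b<2\varepsilon$, then $f_b$ is eventually admissible. As $b\uparrow2\varepsilon$, its slope at $\frac12$ tends to $(2P-1)\varepsilon\ge2\varphi$. So the order $\varphi$ in Theorem 4.1 is exact, and $C\ge2$.

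If $b\ge2\varepsilon$, then $f_b$ is admissible exactly when $n\varepsilon/b$ is an integer. In particular, **$f_{N\varepsilon}$ is admissible if and only if $N$ divides $n$**. Its slope at $\frac12$ grows without bound in $N$. So Theorem 4.1 fails under the weaker condition of Theorem 3.1.

## 6. Numerical results

Table 7.2 of [7] gives optimized tangential rules for $n=10$. Four of those listed for $P=0.7$ and $P=0.8$ take all their values in $\Theta_0$, and all four pass the necessary condition in Lemma 5.14 of [7]. Theorem 5.1 shows that each is inadmissible. Here $m=5$ and $k=(10/b)\ln[(1+2a)/(1-2a)]$.

**Table 6.1.** Tangential rules of [7] for $n=10$.

| $P$ | $a$ | $b$ | $k$ | Reason for inadmissibility |
|---|---|---|---|---|
| 0.7 | 0.198 | 4.84 | 1.73 | $k<4$ and not an integer |
| 0.7 | 0.2 | 6.25 | 1.36 | $k<4$ and not an integer |
| 0.8 | 0.312 | 3.9 | 3.75 | $k<4$ and not an integer |
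| 0.8 | 0.372 | 2.229 | 8.61 | largest zero exceeds $\rho$ |

In the last line, interlacing shows that the square of the largest zero is at least $\beta_4+\beta_5\approx0.80$, whereas $\rho^2=0.5625$.
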